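# The Spectral Method Needs No Spectral Gap: Entrywise Stability on Every Transient Cayley Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral ranking methods score items by the stationary vector of a noisy transition matrix. The standard guarantees for this vector require the noise to be small relative to the spectral gap. We show that, on homogeneous graphs, the relevant condition is transience. Take a random walk on any transient Cayley graph and perturb its rows in an i.i.d. way, with relative error at most a small constant $\sigma$. Then each entry of the PageRank vector has relative error $O(\sigma)$ in $L^2$, uniformly as the teleportation probability vanishes. The noise may be discrete, biased and anisotropic, and the group may have any volume growth. For symmetric walks, transience is also necessary. It follows that weakly disordered random walks in random environment on every transient group are transient and have an invariant density with all positive and negative moments.

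The proof combines a gap-free eigenvector perturbation bound with an argument that leaves out an entire random walk path. The same perturbation bound shows that Rank Centrality attains the optimal sample complexity for top-$K$ ranking on randomly labelled tori of dimension at least three.

## 1 Introduction

Suppose that every row of a large transition matrix carries a small independent error. How far does a given entry of the stationary vector move? In ranking from pairwise comparisons, the answer determines whether the spectral method can identify the best items. In probability, it determines whether a random walk in a disordered medium spreads out or is caught in traps.

### 1.1 Popular approaches

Two lines of work address this question.

1. **Spectral gap bounds.** Chen, Fan, Ma and Wang [11] proved an analogue of the Davis–Kahan theorem for transition matrices. Together with a leave-one-out argument, it shows that Rank Centrality [28] is entrywise optimal on Erdős–Rényi comparison graphs. They asked what happens on more general graphs. Yang and Ma [35] recently covered every graph, with an error governed by the algebraic connectivity. Such bounds say nothing at a fixed noise level once the gap tends to zero.

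2. **Renormalization.** Bricmont and Kupiainen [7] and their successors treat noise of fixed size on $\mathbb Z^d$, $d\ge3$, where there is no gap. They compare the walk with a Gaussian one at every scale, using Euclidean geometry and symmetries of the noise.

On a general amenable group, such as a lamplighter group or a group of intermediate growth, there is neither a gap nor a Gaussian approximation. *Which property of the graph makes the stationary vector stable?*

### 1.2 Main contributions

We answer this question for Cayley graphs.

> *The stationary vector of a symmetric random walk on an infinite finitely generated group is entrywise stable under weak i.i.d. noise if and only if the walk is transient.*

Here stability means an error proportional to the noise level, uniformly in the teleportation probability. Its proof rests on two ideas.

The first concerns groups of polynomial growth. We bound one entry of a stationary vector by the residual of an arbitrary trial vector (Theorem 4). As the trial vector we use an *average of the stationary vectors of other environments*. Its residual is controlled by Talagrand's convex distance, which turns an event of probability $1/2$ into a Gaussian tail bound.

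The second concerns all remaining groups. We leave out the rows along a whole random walk path, and show that doing so gains half a moment (Lemma 4).

The first idea also gives optimal guarantees for Rank Centrality on bounded-degree comparison graphs with vanishing gap (Theorem 3).

### 1.3 Notation

We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector and $\|\cdot\|_{L^q}$ for the moment norm of a random variable. The sub-Gaussian norm is $\|X\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}\|X\|_{L^q}$.

For an edge $e=(x,y)$, put $\nabla_eu=u(y)-u(x)$. Sums over $e$ count each edge once, with an arbitrary orientation. The distance to an edge is the distance to its nearer endpoint. The notation $A\lesssim B$ means $A\le CB$. Constants never depend on the noise law, the teleportation probability, the time horizon or the number of items. Throughout, $\varepsilon=1/36$.

## 2 Models and main results

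### 2.1 Problem setup

**Graph.** Let $\Gamma$ be an infinite group with identity $o$ and a finite symmetric generating set $S\not\ni o$. Its Cayley graph joins $x$ to $xs$ for $s\in S$. We call the graph transient if simple random walk on it is transient.

**Reference chain.** Fix a strictly positive probability vector $p^*$ on $S$, and let $P^*(x,xs)=p^*(s)$. This chain need not be reversible. It is doubly stochastic, so $\mathbf 1$ is a stationary vector.

**Noise.** A *$\sigma$-perturbation* is a random transition matrix $P$, supported on the edges, whose rows $\omega_x=(P(x,xs))_{s\in S}$ are i.i.d. and satisfy
$$|P(x,xs)-p^*(s)|\le\sigma p^*(s).\tag{1}$$
We call $\omega=(\omega_x)_{x\in\Gamma}$ the environment. It ranges over the compact product space defined by (1).

### 2.2 Algorithms

The power method started from the flat vector produces the iterates $h_t$ below. PageRank with teleportation probability $\lambda\in(0,1)$ averages them:
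$$h_t(y)=\sum_xP^t(x,y),\qquad \pi_\lambda=\lambda\sum_{t\ge0}(1-\lambda)^th_t .$$
Thus $\pi_\lambda=(1-\lambda)\pi_\lambda P+\lambda\mathbf 1$. Translation invariance gives $\mathbb Eh_t(y)=\mathbb E\pi_\lambda(y)=1$. Teleportation supplies an artificial gap $\lambda$, and we seek bounds that survive its removal.

### 2.3 Main results

**Theorem 1 (Entrywise stability).** *Suppose that the Cayley graph is transient. There are constants $\sigma_0,C>0$ and $(C_q)_{q\in\mathbb R}$, depending only on $(\Gamma,S,p^*)$, such that every $\sigma$-perturbation with $\sigma\le\sigma_0$ satisfies*
$$\|\pi_\lambda(o)-1\|_{L^2}\le C\sigma,\qquad \mathbb E\,\pi_\lambda(o)^q\le C_q\tag{2}$$
*for all $\lambda\in(0,1)$ and all $q\in\mathbb R$.*

For symmetric walks, the hypothesis cannot be weakened.

**Theorem 2 (Necessity).** *Suppose that the Cayley graph is recurrent and $p^*(s)=p^*(s^{-1})$ for all $s$. Then the first bound in (2) fails for every choice of $\sigma_0,C>0$.*

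Theorem 1 allows us to remove teleportation altogether.

**Corollary 1 (Random walk in random environment).** *Under the assumptions of Theorem 1, the following hold.*

1. *There is a positive, translation-equivariant random vector $\pi$ with $\pi P=\pi$ and $\mathbb E\pi(o)=1$, which obeys (2). The law $\pi(o)\,d\mathbb P$ is stationary and ergodic for the environment seen from the walk.*
2. *The chain $P$ is almost surely transient, and $\sum_tP^t(o,o)$ has finite moments of all orders.*

Theorem 1 is proved in Sections 5 and 6. Theorem 2 and Corollary 1 are proved in Appendix A.

**Remark 1.** For groups of polynomial growth we prove the stronger bound $\|\log\pi_\lambda(o)\|_{\psi_2}\lesssim\sigma$. For the other groups, (2) holds for every iterate of the lazy power method.

### 2.4 Heuristic arguments

To first order, the noise in row $x$ changes $\pi_\lambda(o)$ by $\sigma$ times the gradient of the Green function at $x$. These contributions are independent. The squared gradients are summable, uniformly in $\lambda$, exactly when a symmetric walk is transient.

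Beyond first order, the influence of row $x$ also carries the factor $\pi_\lambda(x)$, and the Green function becomes random. Rare traps can make both large. A variance inequality therefore bounds one moment of $\pi_\lambda$ only in terms of higher moments. The two ideas in Section 1.2 are two ways of recovering the lost moments.

### 2.5 Other related works

Questions about transience in multidimensional random environments go back to Kalikow [23]. On $\mathbb Z^d$ at weak disorder, transience was proved under isotropy in [6] and under reflection symmetry in [2]. For isotropic diffusions, see [31] and [15]. Invariant densities are known for balanced environments [24] and for ballistic ones [3, 5]. The closest result on groups is due to Sabot [30], who proved transience on transient Cayley graphs for Dirichlet environments, using an identity special to that law. We restrict the size of the noise but not its law.

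In ranking, effective resistance appears in the analysis of least squares [22] and of the maximum likelihood estimator [10, 21]. Random placement of items on a fixed graph was studied in [29]. The role of dimension three has a counterpart in group synchronization on grids [1].

Several of our tools are classical:

- Logarithmic energy estimates go back to Moser. See [4] for equations with drift.
- The level-set iteration is of De Giorgi–Stampacchia type. Level sets are also used in [35].
- Averaging stationary flows is standard for Markov decision processes [13].
- Lower tails of path sums via convexity appear for directed polymers [8].
- Decomposition along a size-biased path comes from branching processes [26].
- Entropy and heat kernel estimates from isoperimetry originate with Nash [27].
- Resampling one coefficient is a basic device of quantitative homogenization [16].

## 3 Extension: top-$K$ ranking on lattice-like graphs

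A finite connected vertex-transitive graph on $n$ vertices is *$(C_0,d)$-lattice-like* if

- balls of radius $r\ge1$ contain at most $C_0r^d$ vertices, and
- every vertex set $U$ with $|U|\le n/2$ has at least $|U|^{2/3}/C_0$ boundary edges.

The tori $(\mathbb Z/m\mathbb Z)^d$ with $d\ge3$ qualify, with $C_0$ independent of $m$.

Take $n$ items with arbitrary scores in $[w_{\max}/\kappa,w_{\max}]$. Place them on the vertices by a uniformly random bijection, and let $w_x^*$ be the score at vertex $x$. Each adjacent pair is compared $L$ times under the Bradley–Terry–Luce model: $y$ beats $x$ with probability $w_y^*/(w_x^*+w_y^*)$, independently across comparisons.

Let $\hat p_{xy}$ be the fraction of these comparisons won by $y$, clipped to $[\tau,1-\tau]$ with $\tau=1/(2+2\kappa)$. Rank Centrality returns the stationary distribution $\pi$ of the chain that moves from $x$ to a neighbor $y$ with probability $\hat p_{xy}/\deg(x)$ and otherwise stays put. Let $\pi^*=w^*/\sum_xw_x^*$. Let $\Delta_K$ be the gap between the $K$th and $(K+1)$th largest scores, divided by $w_{\max}$.

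**Theorem 3.** *There is a constant $C=C(C_0,d,\kappa)$ such that, on every $(C_0,d)$-lattice-like graph:*

1. *If $L\ge C$, then all vertices $a,b$ satisfy*
$$\Big\|\log\frac{\pi_b}{\pi_a}-\log\frac{w_b^*}{w_a^*}\Big\|_{\psi_2}\le\frac C{\sqrt L}.$$
2. *If $L\ge C\log n$, then with probability $1-O(n^{-5})$ no entry is clipped and*
$$\frac{\|\pi-\pi^*\|_\infty}{\|\pi^*\|_\infty}\lesssim\sqrt{\frac{\log n}L}.$$
*On this event the top-$K$ set is recovered exactly if $L\ge C\log n/\Delta_K^2$.*

*Proof.* See Appendix D. ∎

The total number of comparisons needed is $O(n\log n/\Delta_K^2)$, the optimal order for Erdős–Rényi designs [9, 11]. It is optimal here too. Among two-valued score vectors there are at least $n/2$ different top-$K$ sets with pairwise Kullback–Leibler divergence $O(L\Delta_K^2)$, so Fano's inequality forces $L\Delta_K^2\gtrsim\log n$.

By comparison, the guarantee of [35] requires $L\gtrsim n^{2/d}\log^3n/\Delta_K^2$ on the torus. That guarantee holds for every placement, whereas ours uses a random one.

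## 4 Discussion

*Strong noise.* Our theorems require small $\sigma$. We do not know whether Corollary 1 holds for every uniformly elliptic i.i.d. environment.

*Finite graphs.* We expect a bound like (2) on all finite Cayley graphs, with constants depending only on the degree and the largest effective resistance. Our arguments do not cover families that grow rapidly at small scales and three-dimensionally at large ones.

*Inhomogeneous graphs.* We use homogeneity to identify the mean of the error. Without it, a systematic drift may accumulate along the graph, and a bias term would be needed.

## 5 Analysis for groups of polynomial growth

### 5.1 Preliminaries

Let $V(r)$ be the volume of a ball of radius $r$. We use three geometric facts.

- Either $V(r)\asymp r^d$ for an integer $d$, or $V(r)/r^D\to\infty$ for every $D$ [17, 18, 19, 33].
- In the first case, transience means $d\ge3$ [34].
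- If $V(r)\gtrsim r^D$ with $D>2$, then every finitely supported $u$ satisfies [12, 34]
$$\|u\|_{2D/(D-2)}^2\le C_S\sum_e(\nabla_eu)^2.\tag{3}$$

On a lattice-like graph, the isoperimetric assumption likewise gives (3) with $D=3$, for $u$ supported on at most $n/2$ vertices [34].

We now state the deterministic perturbation bound. Consider rates $Q(x,y)\ge0$ between distinct states of a countable set. Assume that $Q(x,y)>0$ if and only if $Q(y,x)>0$, and call such pairs edges. A *flow* is an antisymmetric function $f$ on edges, and $\operatorname{div}f(x)=\sum_yf(x,y)$. A positive vector $v$ induces the flow
$$j_v^Q(x,y)=v(x)Q(x,y)-v(y)Q(y,x).$$
We compare a positive stationary vector $\pi$ with a positive trial vector $v$ whose residual is described by a flow $f$:
$$\operatorname{div}j_\pi^Q=0,\qquad\operatorname{div}j_v^Q=\operatorname{div}f.\tag{4}$$
Put $\theta=\log(\pi/v)$ and $c_{xy}=\min\{v(x)Q(x,y),\,v(y)Q(y,x)\}$.

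**Lemma 1.** *Let $U$ be a finite set of states of finite degree on which (4) holds. Suppose that $\theta\ge k$ on $U$ and $\theta\le k$ at all neighbors outside $U$, or that both inequalities are reversed. Then $u=(\theta-k)\mathbb 1_U$ satisfies*
$$\sum_ec_e(\nabla_eu)^2\le\sum_{e\text{ touching }U}\frac{f_e^2}{c_e}.$$

*Proof.* See Appendix B.1. ∎

**Theorem 4 (Eigenvector perturbation without a gap).** *Let $(\mathcal V,\mathcal E)$ be a connected, locally finite graph. Suppose that (3) holds with $D=3$ for all $u$ with finite support of size at most $|\mathcal V|/2$. Assume that (4) holds on $\mathcal V$, in one of two settings:*

*(a) $\mathcal V$ is finite, $(\mathcal V,\mathcal E)$ is the graph of $Q$, and $m$ is a median of $\theta$.*

*(b) $\mathcal V$ is infinite, and the graph of $Q$ has one further state $\partial$ joined to all of $\mathcal V$. The flow $f$ vanishes on the edges at $\partial$, $\theta(\partial)=0$, $\theta\to0$ at infinity, and $m=0$.*

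*Fix $a\in\mathcal V$ and numbers $1\le r_e\le1+\operatorname{dist}(a,e)$, with distances taken in $(\mathcal V,\mathcal E)$. If $c_e\ge c_0r_e^{-\varepsilon}$ on $\mathcal E$, then*
$$|\theta(a)-m|\le\frac{4\sqrt{C_S}}{c_0}\Big(\sum_{e\in\mathcal E}f_e^2\,r_e^{-4\varepsilon}\Big)^{1/2}.$$

*Proof.* See Appendix B.2. ∎

The residual need not be small, and the trial vector may deteriorate away from $a$. Both features are used below.

### 5.2 Proof of Theorem 1 for polynomial growth

Assume $\sigma\le1/2$. Since $h_t\le V(t)$, the series for $\pi_\lambda$ converges uniformly, and $\lambda\le\pi_\lambda\le\bar C(\lambda)$ deterministically. Each $\pi_\lambda(x)$ is continuous in $\omega$. Moreover,
$$M(\lambda):=\|\log\pi_\lambda(o)\|_{\psi_2}$$
is continuous in $\lambda$ and tends to $0$ as $\lambda\to1$. We will find constants $M_0,C_*$ such that
$$M(\lambda)\le M_0\quad\Longrightarrow\quad M(\lambda)\le C_*\sigma.\tag{5}$$
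If $C_*\sigma<M_0$, continuity then gives $M(\lambda)\le C_*\sigma$ for all $\lambda$, and (2) follows.

Fix $\lambda$ with $M(\lambda)\le M_0$, and write $\pi=\pi_\lambda$.

**1. Typical environments are tame.** Define the compact event
$$\mathcal T=\big\{|\log\pi(x)|\le1+\varepsilon\log(1+\operatorname{dist}(o,x))\text{ for all }x\big\}.$$
By a union bound and polynomial growth,
$$\mathbb P(\mathcal T^c)\le2e^{-c/M_0^2}\sum_x(1+\operatorname{dist}(o,x))^{-2c\varepsilon/M_0^2}\le\tfrac12$$
when $M_0$ is small enough.

**2. Averages of tame vectors are good trial vectors.** Encode teleportation by a state $\partial$ with $\pi(\partial)=1$ and $Q(x,\partial)=Q(\partial,x)=\lambda/(1-\lambda)$. Set $Q=P$ on $\Gamma$. The PageRank equation then says that $\operatorname{div}j^Q_\pi=0$ on $\Gamma$.

Fix an *arbitrary* environment $\omega$. Let $\nu$ be a probability measure on $\mathcal T$ for which
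$$\alpha_x:=\nu\{\omega':\omega_x'\ne\omega_x\}$$
is square summable. With primes marking quantities computed from $\omega'$, set
$$v=\int\pi'\,d\nu,\qquad f=\int\big(j_{\pi'}^Q-j_{\pi'}^{Q'}\big)\,d\nu .$$
By linearity, (4) holds on $\Gamma$, and $f$ vanishes on the edges at $\partial$. For $e=(x,y)$ and $r_e=1+\operatorname{dist}(o,e)$, tameness and (1) give
$$c_e\gtrsim r_e^{-\varepsilon},\qquad|f_e|\lesssim\sigma r_e^\varepsilon(\alpha_x+\alpha_y).$$

We also need $\theta\to0$ at infinity. Subtracting the equations for $v$ and $\pi$ and iterating gives
$$v-\pi=\sum_{t\ge0}(1-\lambda)^{t+1}(\operatorname{div}f)P^t.$$
Since $\pi'\le\bar C(\lambda)$ and $\alpha\in\ell_2$, the function $\operatorname{div}f$ tends to zero at infinity. So does $v-\pi$, by dominated convergence. As $v,\pi\ge\lambda$, so does $\theta$. Theorem 4(b) now yields
$$|\log\pi(o)-\log v(o)|\lesssim\sigma\|\alpha\|_2.\tag{6}$$

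**3. Concentration.** Let $m_0$ be a median of $\log\pi(o)$ conditionally on $\mathcal T$. The compact sets
$$A_\pm=\mathcal T\cap\{\pm(\log\pi(o)-m_0)\ge0\}$$
each have probability at least $1/4$. If $\nu$ is supported on $A_-$, then $\log v(o)\le m_0$. If it is supported on $A_+$, then $\log v(o)\ge m_0$.

The minimum of $\|\alpha\|_2$ over measures on a set $A$ is Talagrand's convex distance $D(\omega,A)$. Hence (6) shows that, for every $\omega$,
$$-C\sigma D(\omega,A_+)\le\log\pi(o)-m_0\le C\sigma D(\omega,A_-).$$
Lemma 5 in Appendix E gives $\|\log\pi(o)-\mathbb E\log\pi(o)\|_{\psi_2}\lesssim\sigma$. Since $\mathbb E\pi(o)=1$, this forces $|\mathbb E\log\pi(o)|\lesssim\sigma^2$. This proves (5). ∎

## 6 Analysis for groups of superpolynomial growth

The union bound in Section 5.2 is no longer available. In exchange, (3) holds for every $D$. By Hölder's inequality,
$$\|u\|_2^2\le C_D|\operatorname{supp}u|^{2/D}\sum_e(\nabla_eu)^2\qquad\text{for every }D>2.\tag{7}$$

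### 6.1 Preliminaries and notation

In this section and Appendix C, we replace $P$ and $P^*$ by their lazy versions $(I+P)/2$ and $(I+P^*)/2$. This only reparametrizes the family $(\pi_\lambda)$. By convexity, it suffices to prove (2) for each $h_t(o)$.

Let $(X_t)$ be the walk from $o$, let $\mathsf P_\omega$ be its law given $\omega$, and put $p_t=P^t(o,\cdot)$. The symbols $\mathbb P,\mathbb E$ average over both the environment and the walk. For any nonnegative translation-equivariant random function $\varphi$ on $\Gamma$, translating each summand gives
$$\mathbb E\,\varphi(X_t)=\mathbb E\sum_yp_t(y)\varphi(y)=\mathbb E[h_t(o)\varphi(o)].\tag{8}$$

Assume $\sigma\le1/10$. Changing a row then multiplies each of its entries by at least $e^{-3\sigma}$, and changes it by a relative amount of at most $4\sigma$.

### 6.2 Proof outline

We argue by induction on $T$, with the hypothesis
$$\mathbb E\,h_t(o)^2\le3\quad\text{and}\quad\mathbb E\,h_t(o)^{-2}\le3\qquad\text{for all }t\le T.\tag{H$_T$}$$
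It holds for $T=0$. Step I shows that the walk spreads out faster than any power. Step II uses this to gain moments. Step III uses the smallness of $\sigma$ to close the induction. No constant depends on $T$.

### 6.3 Step I

First, in at least half of the environments, at least half of the walk's mass spreads out.

**Lemma 2.** *Assume (H$_T$) and fix $A\ge2$. With probability at least $1/2$, there is a set $\mathcal P$ of paths of length $T$ such that $\mathsf P_\omega(\mathcal P)\ge1/2$ and*
$$\tilde p_t(y):=\mathsf P_\omega(\mathcal P,\,X_t=y)\quad\text{satisfies}\quad\|\tilde p_t\|_2\le C_A(1+t)^{-A}\quad(t\le T).$$

*Proof.* See Appendix C.1. ∎

Concentration shows that in almost all environments a non-negligible part of the mass spreads out. Since the walk has many attempts, nearly all of it eventually does.

**Lemma 3.** *Under (H$_T$), for every $A\ge1$ and $t\le T$ we have $\mathbb E\|p_t\|_2^2\le C_A(1+t)^{-A}$.*

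*Proof.* See Appendix C.2. ∎

### 6.4 Step II

By (8), one factor of $h_t(o)$ can be exchanged for a random path. Conditioning on that path leaves the rows off the path independent, with their original law.

**Lemma 4 (Leave one path out).** *Assume (H$_T$). Suppose that $\max_{t\le T}\|h_t(o)\|_{L^q}\le M$ for some $q\ge2$. Then*
$$\max_{t\le T}\mathbb E\,h_t(o)^{q+1/2}\le C(q,M).$$

*Proof.* See Appendix C.3. ∎

In particular, (H$_T$) implies $\|h_t(o)\|_{L^{5/2}}\lesssim1$ for $t\le T$.

### 6.5 Step III

**Variance.** Let $P^{(x)}$ and $h^{(x)}$ be obtained by resampling row $x$. Telescoping gives
$$h_T^{(x)}-h_T=\sum_{k=1}^Th_{T-k}^{(x)}(P^{(x)}-P)P^{k-1}.$$
Therefore
$$|h_T^{(x)}(o)-h_T(o)|\le4\sigma Y_x,\qquad Y_x:=\sum_{k=1}^Th_{T-k}^{(x)}(x)P^k(x,o).$$
Apply Minkowski's inequality, translation invariance and Hölder's inequality:
$$\big(\mathbb E\|Y\|_2^2\big)^{1/2}\le\sum_{k=1}^T\Big(\mathbb E\big[h_{T-k}^{(o)}(o)^2\|p_k\|_2^2\big]\Big)^{1/2}\le\sum_{k=1}^T\|h_{T-k}(o)\|_{L^{5/2}}\big(\mathbb E\|p_k\|_2^{10}\big)^{1/10}\lesssim1.\tag{9}$$
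The last bound uses $\|p_k\|_2\le1$, Lemma 3 with $A=20$, and Lemma 4. The Efron–Stein inequality now gives
$$\|h_T(o)-1\|_{L^2}\le C_1\sigma.\tag{10}$$

**Lower tail.** The number $h_T(o)$ is the total weight of all paths of length $T$ ending at $o$. Under the normalized weights, the mean number of steps taken from $x$ is
$$n_x=h_T(o)^{-1}\sum_{k=1}^Th_{T-k}(x)P^k(x,o).$$
For any two environments, Jensen's inequality gives
$$h_T(o)\ge h_T'(o)\exp\Big(-3\sigma\sum_xn_x'\mathbb 1\{\omega_x\ne\omega_x'\}\Big).$$
Estimate (9) also holds without resampling. Together with (10), it shows that for small $\sigma$ the event
$$\{h_T'(o)\ge1-2C_1\sigma,\ \|n'\|_2\le C\}$$
has probability at least $1/2$. By Lemma 6 in Appendix E,
$$\mathbb P\{h_T(o)\le(1-2C_1\sigma)e^{-r}\}\le2e^{-cr^2/\sigma^2}\qquad(r>0).\tag{11}$$

**Conclusion.** For small $\sigma$, (10) and (11) give $\mathbb Eh_T(o)^{\pm2}\le2$. The vector $h_{T+1}$ lies between $(1-\sigma)h_TP^*$ and $(1+\sigma)h_TP^*$. Since $P^*$ is doubly stochastic, Jensen's inequality gives
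$$\mathbb Eh_{T+1}(o)^{\pm2}\le2(1-\sigma)^{-2}\le3.$$
So (H$_T$) holds for all $T$, and hence so do (10) and (11). The latter bounds all negative moments. Repeated use of Lemma 4 bounds all positive moments, with no further restriction on $\sigma$. This completes the proof of Theorem 1. ∎

## Appendix A. Proofs in Section 2

### A.1 Proof of Theorem 2

Let the $\iota_x$ be uniform signs and the $s_x$ uniform elements of $S$, all independent. Then
$$P(x,xs)=p^*(s)\big[1+\sigma\iota_x\big(\mathbb 1\{s=s_x\}-p^*(s_x)\big)\big]$$
is a $\sigma$-perturbation. Let $g=(I-(1-\lambda)P^*)^{-1}\delta_o$. For fixed $\lambda$ and $\sigma\to0$, the Neumann series converges in $\ell_\infty$ and gives
$$\pi_\lambda(o)=1+\sigma(1-\lambda)\sum_x\iota_xp^*(s_x)\big(g(xs_x)-P^*g(x)\big)+O_\lambda(\sigma^2).$$
Let $N$ be the spectral measure of the self-adjoint operator $P^*$ at $\delta_o$. The variance of the sum is at least a constant times
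$$\sum_{x,s}p^*(s)\big(g(xs)-P^*g(x)\big)^2=\langle g,(I-P^{*2})g\rangle=\int\frac{1-z^2}{(1-(1-\lambda)z)^2}\,dN(z).$$
The measure $N$ has no atom at $1$, because $\Gamma$ is infinite. Recurrence means that $\int(1-z)^{-1}dN(z)=\infty$. By Fatou's lemma, the variance diverges as $\lambda\to0$. Letting first $\sigma\to0$ and then $\lambda\to0$ contradicts (2). ∎

### A.2 Proof of Corollary 1

Take a weak limit $\pi(o)$ of $\pi_\lambda(o)$ in $L^2$ along a sequence $\lambda\to0$, and define $\pi(x)$ by translation. The PageRank equation passes to the limit and gives $\pi P=\pi$. The mean is preserved. The bounds (2) are preserved by weak lower semicontinuity of convex integral functionals, and in particular $\pi>0$.

The identity $\pi P=\pi$ says that $\pi(o)\,d\mathbb P$ is stationary for the environment seen from the walk. Every step in $S$ has positive probability, so an invariant event for this chain is almost surely translation invariant. Such an event is trivial under the product measure. This proves part 1.

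For part 2, let $g$ be the Green function with pole $o$ of the chain killed outside a finite set containing $o$. Put $\bar c_{xy}=\frac12[\pi(x)P(x,y)+\pi(y)P(y,x)]$. Stationarity gives
$$\pi(o)g(o)=\sum_x\pi(x)g(x)\,(I-P)g(x)=\sum_e\bar c_e(\nabla_eg)^2.$$
Transience of the graph provides a deterministic unit flow $J$ from $o$ to infinity with $\sum_eJ_e^2<\infty$ [25]. Since $g(o)=|\sum_eJ_e\nabla_eg|$, the Cauchy–Schwarz inequality yields
$$g(o)\le\pi(o)\sum_eJ_e^2/\bar c_e.$$
The right side does not depend on the finite set. It has all moments, by (2) and Minkowski's inequality. Let the set increase to $\Gamma$. ∎

## Appendix B. Proofs in Section 5

### B.1 Proof of Lemma 1

Put $z(x,y)=v(x)Q(x,y)$. Testing the two equations in (4) against $e^{-u}-1$ and $u$, respectively, gives
$$\sum_{x,y}z(x,y)e^{\theta(x)-k}\big(e^{-u(y)}-e^{-u(x)}\big)=0,\qquad\sum_{x,y}z(x,y)\big(u(y)-u(x)\big)=\sum_ef_e\nabla_eu .$$
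Here the sums over $x,y$ run over ordered pairs.

Each term of the first sum is at least $z(x,y)(e^{u(x)-u(y)}-1)$. There is equality if $x\in U$ or if $x,y\notin U$. If $x\notin U$ and $y\in U$, the difference is
$$z(x,y)(e^{\theta(x)-k}-1)(e^{-u(y)}-1),$$
which is nonnegative by the sign assumption. Adding the two identities therefore gives
$$\sum_{x,y}z(x,y)\big[e^{u(x)-u(y)}-1-(u(x)-u(y))\big]\le\sum_ef_e\nabla_eu .$$
Every bracket is nonnegative. The two orientations of an edge $e$ together contribute at least
$$c_e(e^{\nabla_eu}+e^{-\nabla_eu}-2)\ge c_e(\nabla_eu)^2.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### B.2 Proof of Theorem 4

Let $B=C_Sc_0^{-2}\sum_ef_e^2r_e^{-4\varepsilon}$. For $k>m$, let $U_k$ be the connected component of $a$ in $\{x\in\mathcal V:\theta(x)>k\}$, taken to be empty if $\theta(a)\le k$. Its size $N(k)$ is finite and at most $|\mathcal V|/2$.

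Because $U_k$ is connected and contains $a$, every edge of $\mathcal E$ touching it has $r_e\le N(k)$. Lemma 1, applied to $u=(\theta-k)\mathbb 1_{U_k}$, therefore gives
$$C_S\sum_{e\in\mathcal E}(\nabla_eu)^2\le BN(k)^{6\varepsilon}=BN(k)^{1/6}.$$
For $k'>k$ we have $u\ge k'-k$ on $U_{k'}$. By (3),
$$(k'-k)^2N(k')^{1/3}\le BN(k)^{1/6}.\tag{12}$$
Fix $k_0>m$ and let $W=\sup_{k>k_0}(k-k_0)^2N(k)^{1/6}$, which is finite. Taking $k=(k_0+k')/2$ in (12) gives
$$\big[(k'-k_0)^2N(k')^{1/6}\big]^2\le16BW .$$
Hence $W\le16B$. Since $N(k)\ge1$ for $k<\theta(a)$, we obtain $\theta(a)\le k_0+4\sqrt B$. Let $k_0\downarrow m$. The same argument with components of $\{\theta<k\}$ gives the lower bound. ∎

## Appendix C. Proofs in Section 6

### C.1 Proof of Lemma 2

Let $B=2A+2$ and $\rho_t=p_t/h_t\le1$. Fix $2\le k\le T$, and put $\eta=k^{-B}$ and $\gamma=k^{-1/3}$. We first find a deterministic time $t_k<k$ such that
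$$\mathbb P\{\rho_{t_k}(X_{t_k})>4\eta\}\lesssim k^{-1/4}.\tag{13}$$

Define
$$\Psi(r)=\big(r\log(r/\eta)-r+\eta\big)\mathbb 1\{r\ge\eta\},\qquad\psi(r)=(\sqrt r-\sqrt\eta)_+ .$$
For $r,r'\ge0$,
$$\Psi(r)-\Psi(r')-\Psi'(r')(r-r')\ge(\psi(r)-\psi(r'))^2.\tag{14}$$
When $r,r'\ge\eta$, this is the standard inequality $r\log(r/r')-r+r'\ge(\sqrt r-\sqrt{r'})^2$. In general, raising an argument below $\eta$ to $\eta$ does not increase the left side and does not change the right side.

Let $H_t=\sum_yh_t(y)\Psi(\rho_t(y))\ge0$ and $u_t=\psi(\rho_t)$. Then $H_0\le\log(1/\eta)$. Both $p_t$ and $h_t$ evolve under $P$, so for every $y$,
$$\sum_xh_t(x)P(x,y)\big(\rho_t(x)-\rho_{t+1}(y)\big)=0 .$$
Consequently, (14) gives
$$H_t-H_{t+1}\ge\sum_{x,y}h_t(x)P(x,y)\big(u_t(x)-u_{t+1}(y)\big)^2\gtrsim\sum_{e=(x,y)}\min\{h_t(x),h_t(y)\}(\nabla_eu_t)^2 .$$
The last step combines the term $(x,y)$ with a $1/|S|$ share of the holding term $(y,y)$.

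Set $\bar u_t=u_t\mathbb 1\{h_t\ge\gamma\}$. On its support we have $p_t>\eta\gamma$, so the support has at most $k^{B+1}$ points. Apply (7) with $D=48(B+1)$:
$$\|\bar u_t\|_2^2\lesssim k^{1/24}\Big(\frac{H_t-H_{t+1}}\gamma+\sum_y\rho_t(y)\,\mathbb 1\{h_t<\gamma\text{ at some neighbor of }y\}\Big).$$
By (8) and (H$_T$), the last sum has mean at most $|S|\,\mathbb P\{h_t(o)<\gamma\}\le3|S|\gamma^2$.

Where $\rho_t>4\eta$, we have $p_t\le4h_tu_t^2$. Thus
$$\mathsf P_\omega\{\rho_t(X_t)>4\eta\}\le4\gamma^{-1}\|\bar u_t\|_2^2+\mathsf P_\omega\{h_t(X_t)\notin[\gamma,1/\gamma]\}.$$
The last term has mean at most $4\gamma$, again by (8) and (H$_T$). Averaging over $t<k$ gives
$$\frac1k\sum_{t<k}\mathbb P\{\rho_t(X_t)>4\eta\}\lesssim k^{1/24}\Big(\frac{\log k}{k\gamma^2}+\gamma\Big)\lesssim k^{-1/4},$$
which proves (13).

Let $\mathcal P$ be the set of paths with $\rho_{t_k}(X_{t_k})\le4k^{-B}$ for every power of two $k\in[k_0,T]$. Choose $k_0$ to be a large power of two, independent of $T$. Then (13) gives $\mathbb P(\mathcal P^c)\le1/8$. So $\mathsf P_\omega(\mathcal P)\ge1/2$ with probability at least $3/4$.

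For $t\ge k_0$, take a power of two $k\in(t/2,t]$. The Markov property gives
$$\tilde p_t\le4k^{-B}h_{t_k}P^{t-t_k}=4k^{-B}h_t.$$
For $t<k_0$, use $\tilde p_t\le h_t$. In both cases $\tilde p_t\le p_t$, so by (8),
$$\mathbb E\|\tilde p_t\|_2^2\lesssim(1+t)^{-B}\,\mathbb E\langle p_t,h_t\rangle\lesssim(1+t)^{-B}.$$
Hence $\sum_{t\le T}(1+t)^{2A}\|\tilde p_t\|_2^2$ has bounded mean. By Markov's inequality, it is at most a constant with probability at least $3/4$. ∎

### C.2 Proof of Lemma 3

We may assume that $t$ is large. Put $m=\lfloor\sqrt t\rfloor$. Apply Lemma 2 with exponent $2A+1$, and set $b=C_{2A+1}m^{-2A-1}$. Split
$$P^m=F+R,\qquad F(x,y)=\min\{P^m(x,y),b\},\qquad Z(x)=\sum_yF(x,y).$$

We first show that $Z(o)$ is rarely small. Let $\omega'$ belong to the event of Lemma 2, with path set $\mathcal P$, and let $\omega$ be arbitrary. Let $N$ count the times $i<m$ at which the two environments differ at $X_i$. The measure
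$$y\mapsto\mathsf E_{\omega'}\big[\mathbb 1_{\mathcal P}\,e^{-3\sigma N};\,X_m=y\big]$$
is bounded above both by $b$ and by $P^m(o,y)$, the latter computed in $\omega$. Jensen's inequality therefore gives
$$Z(o)\ge\mathsf E_{\omega'}\big[\mathbb 1_{\mathcal P}e^{-3\sigma N}\big]\ge\frac12\exp\Big(-6\sigma\sum_x\mathbb 1\{\omega_x\ne\omega_x'\}\sum_{i<m}\tilde p_i'(x)\Big).$$
Since $\|\sum_{i<m}\tilde p_i'\|_2\lesssim1$, Lemma 6 yields
$$\mathbb P\{Z(o)<m^{-1/2}\}\lesssim e^{-c\log^2m}.\tag{15}$$

Expand $(F+R)^m$ according to the first occurrence of $F$:
$$P^t=R^mP^{t-m^2}+\sum_{j<m}R^jFP^{t-m(j+1)}.$$
Every entry of $R^jF$ is at most $b$. Writing $a_j=\sum_yR^j(o,y)$, we obtain
$$\|p_t\|_2^2\le a_m+b\sum_{j<m}\langle p_t,h_{t-m(j+1)}\rangle.$$
By (8) and (H$_T$), the second term has mean at most $3mb\lesssim t^{-A}$. For the first term,
$$a_{j+1}=\sum_xR^j(o,x)(1-Z(x))\le(1-m^{-1/2})a_j+\mathsf P_\omega\{Z(X_{jm})<m^{-1/2}\}.$$
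By (8) and the Cauchy–Schwarz inequality,
$$\mathbb Ea_m\le e^{-\sqrt m}+\sqrt3\,m\,\mathbb P\{Z(o)<m^{-1/2}\}^{1/2}.$$
By (15), this decays faster than every power of $t$. ∎

### C.3 Proof of Lemma 4

Fix $t\le T$. By (8),
$$\mathbb Eh_t(o)^{q+1/2}=\mathbb Eh_t(X_t)^{q-1/2}.$$
Let $\mathcal R=\{X_0,\dots,X_t\}$. For $x\in\mathcal R$, let $\phi_\ell(x)$ be the total weight of all paths of length $\ell$ that end at $x$ and avoid $\mathcal R$ before time $\ell$. For a fixed set $\mathcal R$, this quantity depends only on the rows outside $\mathcal R$, and it is at most $h_\ell(x)$ in every environment.

The probability of a given trajectory $(X_0,\dots,X_t)$ involves only rows in its range. So, given the trajectory, the rows outside $\mathcal R$ keep their product law. It follows that
$$\mathbb E[\phi_\ell(x)^q\mid X_0,\dots,X_t]\le M^q\qquad(x\in\mathcal R,\ \ell\le t).\tag{16}$$

Decompose every path counted by $h_t(X_t)$ at its first visit to $\mathcal R$:
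$$h_t(X_t)\le\sum_{i,j=0}^t\phi_{t-j}(X_{t-i})\,P^j(X_{t-i},X_t).\tag{17}$$
Let $q'=q(2q-1)$, so that $1/(q-\frac12)=1/q+1/q'$. Using $P^j\le1$, the Markov property and (8),
$$\mathbb E\big[P^j(X_{t-i},X_t)^{q'}\big]\le\mathbb E\big[h_{t-i}(o)\langle p_i,p_j\rangle\big]\le\sqrt3\,\big(\mathbb E\|p_{\max(i,j)}\|_2^2\big)^{1/2}.$$
Lemma 3 with $A=6q'$ bounds this by a constant times $(1+\max(i,j))^{-3q'}$. Apply Minkowski's and Hölder's inequalities to (17), and use (16):
$$\|h_t(X_t)\|_{L^{q-1/2}}\le C_qM\sum_{i,j\ge0}(1+\max(i,j))^{-3}<\infty.\qquad∎$$

## Appendix D. Proof of Theorem 3

We follow Section 5.2. The new difficulty is that changing the placement changes the rates by a constant amount. We will use the fact that this change is almost symmetric. Constants depend only on $(C_0,d,\kappa)$.

**1. Representation.** Normalize $w_{\max}=1$. The vector $g=\pi/w^*$ is stationary for the rates $Q(x,y)=w_x^*\hat p_{xy}\in[\tau/\kappa,1]$. Their law is invariant under graph automorphisms.

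Give each edge $e=(x,y)$ independent uniform variables $U_{e,1},\dots,U_{e,L}$ on $[0,1]$. Let $y$ win comparison $\ell$ if $U_{e,\ell}\le w_y^*/(w_x^*+w_y^*)$. Write $\xi=(\varpi,U)$, where $\varpi$ is the placement. The antisymmetric part of $Q$ is
$$\chi_e=Q(x,y)-Q(y,x)=(w_x^*+w_y^*)\Big(\hat p_{xy}-\frac{w_y^*}{w_x^*+w_y^*}\Big).$$
Let $\hat F_e$ be the empirical distribution function of the $U_{e,\ell}$, and put
$$\zeta_e=4\sup_{0\le u\le1}|\hat F_e(u)-u|+2L^{-1/2}.$$
Then $|\chi_e|\le\zeta_e$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\zeta_e\|_{\psi_2}\lesssim L^{-1/2}$.

For two inputs $\xi,\xi'$, define
$$\delta_e=\mathbb 1\{\varpi\ne\varpi'\text{ at an endpoint of }e\}+L^{-1/2}\,\#\{\ell:U_{e,\ell}\ne U'_{e,\ell}\}.$$
Pass from $\xi'$ to $\xi$ by changing first the placement and then the uniform variables. This gives
$$|Q(x,y)-Q'(x,y)|\le\delta_e,\qquad|\chi_e-\chi_e'|\le\zeta_e'\delta_e,\tag{18}$$
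where the first bound holds for both orientations of $e$.

For $t\in[0,1]$, let $Q_t(x,y)=\frac{1+t}2Q(x,y)+\frac{1-t}2Q(y,x)$. These rates have antisymmetric part $t\chi$, and they satisfy the same bounds and the same invariance. Let $g_t$ be their stationary vector, and set
$$M(t)=\max_{a,b}\|\log(g_t(b)/g_t(a))\|_{\psi_2}.$$
This function is continuous, and $M(0)=0$. As in (5), it suffices to show that $M(t)\le M_0$ implies $M(t)\lesssim L^{-1/2}$. We assume $M(t)\le M_0$ and drop $t$ from the notation.

**2. Convex distance.** For a compact set $A$ of inputs with $\mathbb P(A)\ge1/5$, let $\bar D(\xi,A)$ be the infimum of $\|(\int\delta_e\,d\nu)_e\|_2$ over probability measures $\nu$ on $A$. We claim that
$$\|\bar D(\xi,A)\|_{\psi_2}\lesssim1.\tag{19}$$
Let $\Pi$ be the set of placements $\varpi'$ whose section $A_{\varpi'}$ has probability at least $1/10$. Then $\mathbb P(\Pi)\ge1/10$. Draw $\varpi'$ from a measure $\nu_1$ attaining $D(\varpi,\Pi)$. Then draw $U'$ from a measure attaining $D(U,A_{\varpi'})$. Bounded degree and the Cauchy–Schwarz inequality over $\ell$ give
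$$\bar D(\xi,A)\le C\,D(\varpi,\Pi)+\int D(U,A_{\varpi'})\,d\nu_1(\varpi').$$
The measure $\nu_1$ depends only on $\varpi$, which is independent of $U$. Lemma 5 therefore proves (19).

**3. The tame event.** Fix $a,b$ and normalize $g(a)=1$. Put
$$r_e=1+\operatorname{dist}(\{a,b\},e),\qquad q=36(d+1),\qquad\eta=C_2\Big(L^{-1/2}+\max_e\|\nabla_e\log g\|_{L^q}\Big).$$
Let $\mathcal T$ be the event that, for every edge $e$,
$$|\log g|\le1+\varepsilon\log r_e\ \text{ at both endpoints},\qquad|\nabla_e\log g|+\zeta_e\le\eta r_e^\varepsilon.$$
For small $M_0$, the first condition fails with probability at most $1/4$, by the union bound of Section 5.2. The second fails with probability at most $1/4$ for large $C_2$, by Markov's inequality and $\sum_er_e^{-q\varepsilon}\lesssim1$. Thus $\mathbb P(\mathcal T)\ge1/2$.

**4. Averaging.** Fix an arbitrary $\xi$ and a probability measure $\nu$ on $\mathcal T$. Put $v=\int g'\,d\nu$ and $f=\int(j_{g'}^Q-j_{g'}^{Q'})\,d\nu$. On an edge $e=(x,y)$,
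$$j_{g'}^Q-j_{g'}^{Q'}=(g'(x)-g'(y))(Q-Q')(x,y)+g'(y)(\chi_e-\chi_e').$$
By (18) and tameness,
$$c_e\gtrsim r_e^{-\varepsilon},\qquad|f_e|\lesssim\eta r_e^{2\varepsilon}\int\delta_e\,d\nu.$$
Apply Theorem 4(a) at $a$ and at $b$. Since $g(a)=v(a)=1$,
$$|\log g(b)-\log v(b)|\lesssim\eta\,\Big\|\Big(\int\delta_e\,d\nu\Big)_e\Big\|_2.$$
Split $\mathcal T$ at a conditional median of $\log g(b)$, as in Section 5.2. Apply (19) to compact subsets of the two parts, each of probability at least $1/5$. Transitivity gives $\mathbb E\log g(b)=0$, and we conclude that
$$M\lesssim\eta.\tag{20}$$

**5. Closing the estimate.** Lemma 1, with $v=\mathbf 1$, $U$ the whole vertex set and $k=\min\theta$, gives
$$\sum_e(\nabla_e\log g)^2\lesssim\sum_e\zeta_e^2.$$
Every orbit of edges under the automorphism group has at least $n/2$ members. Taking expectations therefore gives $\|\nabla_e\log g\|_{L^2}\lesssim L^{-1/2}$ for each edge. Also $\|\nabla_e\log g\|_{L^{2q}}\lesssim M$. Interpolating between these norms, with $\beta=1/(q-1)$, turns (20) into
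$$M\lesssim L^{-1/2}+L^{-\beta/2}M^{1-\beta}.$$
Hence $M\lesssim L^{-1/2}$, which proves part 1.

For part 2, a union bound over pairs shows that $\log(\pi/\pi^*)$ has oscillation $O(\sqrt{\log n/L})$ with probability $1-O(n^{-5})$. Both vectors sum to one, so the same bound holds for $\|\log(\pi/\pi^*)\|_\infty$. Hoeffding's inequality shows that no entry is clipped, with the same probability. Finally, the logarithms of the $K$th and $(K+1)$th scores differ by at least $\Delta_K$, which gives exact recovery. ∎

## Appendix E. Talagrand's and Efron–Stein's inequalities

For a compact subset $A$ of a product space, define
$$D(\omega,A)=\min_\nu\Big(\sum_x\nu\{\omega':\omega_x'\ne\omega_x\}^2\Big)^{1/2},$$
where $\nu$ ranges over probability measures on $A$.

**Lemma 5 (Talagrand [32, Theorems 4.1.1 and 5.1]).** *For a product probability measure on countably many compact metric spaces,*
$$\mathbb P(A)\,\mathbb P\{D(\omega,A)\ge r\}\le e^{-r^2/4}.$$
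*For a uniformly random permutation, the same holds with $16$ in place of $4$.*

The cited statement concerns finite products. To extend it, let $D_m$ be the distance computed from the first $m$ coordinates. The probability measures on $A$ form a weakly compact set, and each $\nu\{\omega_x'\ne\omega_x\}$ is lower semicontinuous in $\nu$. Hence $D_m\uparrow D$, and the inequality passes to the limit.

**Lemma 6.** *Let $Z\ge0$ be continuous on such a product space, and let $z,B>0$. Suppose that, for each $\omega'$ in an event of probability at least $1/2$, there is a nonnegative vector $n'$ with $\|n'\|_2\le B$ and*
$$Z(\omega)\ge z\exp\Big(-\sum_xn_x'\mathbb 1\{\omega_x\ne\omega_x'\}\Big)\quad\text{for all }\omega.$$
*Then $\mathbb P\{Z\le ze^{-r}\}\le2e^{-r^2/(4B^2)}$ for all $r>0$.*

*Proof.* Let $A=\{Z\le ze^{-r}\}$. For each such $\omega'$ and every $\omega\in A$, the sum in the exponent is at least $r$. Averaging over $\omega$ and applying the Cauchy–Schwarz inequality gives $D(\omega',A)\ge r/B$. Apply Lemma 5. ∎

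We also use the Efron–Stein inequality [14, 20]. If $Z$ is a function of independent variables and $Z^{(x)}$ is obtained by resampling the variable indexed by $x$, then
$$\operatorname{Var}Z\le\tfrac12\sum_x\mathbb E(Z-Z^{(x)})^2.$$
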